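# Worst-case efficiency of moment estimators for discretely-observed linear birth-and-death processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The birth rate $\lambda$ and death rate $\mu$ of a population are often estimated from census data through the conditional mean and variance of each count. We ask how much of the Fisher information this can cost, in the worst case over all population sizes and observation times. We show that optimally weighted quadratic estimating equations have worst-case efficiency exactly $\mu/(\lambda+2\mu)$ when $\mu\le 0.783\lambda$, between $0.3$ and $0.317$ when $\mu=\lambda$, and asymptotic to $2e\lambda/\mu$ as $\lambda/\mu\to0$. No finite number of moments gives a guarantee that is free of the rates, but adding one explicit value of the probability generating function does. Combined with the exact score for populations of fewer than eight, it yields a closed-form unbiased estimating function that retains at least a tenth of the information, for all rates and all designs. The Galton–Watson and saddlepoint estimators have no such guarantee.

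## 1 Introduction

When a linear birth-and-death process is counted at discrete times, each factor of the likelihood is a sum whose length grows with the population size. Davison, Hautphenne and Kraus [3] therefore propose two simpler estimators. One maximises a saddlepoint approximation. The other maximises a Gaussian quasi-likelihood, and for equally spaced counts it is the moment estimator of the embedded Galton–Watson process. They remark that the saddlepoint approximation keeps much more information than one built from two moments. How much can be lost by keeping two moments? Population sizes are not under the observer's control, so a useful answer must hold for all sizes and observation times at once, in the spirit of the Hodges–Lehmann bound for the Wilcoxon test [9].

Earlier comparisons with the maximum likelihood estimator (MLE) are numerical or concern large populations. Chen and Hyrien [1] find empirically that quasi-likelihood is inferior. Goodman [8] and Oketch *et al.* [15] quantify the accuracy of the saddlepoint estimator as the number of ancestors grows. Long and Kimmel [12] derive a fast growth-rate estimator from the Gaussian approximation, and Pessia and Tang [16] study stable evaluation of the exact likelihood. Closest to our question are Duval and Hoffmann [4], who consider a symmetric continuous-time random walk, which is the limit of a large critical population counted frequently. They find numerically that the variance of the quadratic estimator exceeds the information bound by at most 23%. Merkouris [14], following Feuerverger and McDunnough [5], shows that estimating functions based on a transform can approach full efficiency in a fixed model as more values of the transform are used. We know of no previous bound on the efficiency of such estimators of $\lambda$ and $\mu$ that is uniform over designs.

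In Section 2 we reduce the question to a single transition. In Section 3 we bound the Fisher information in closed form and obtain the worst-case efficiency of two moments. Our answer is exact when $\mu\le0.783\lambda$, and we give bounds for the remaining rates.

The loss is unbounded near the pure birth and pure death processes. Section 4 shows that one value of the generating function repairs both cases. Section 5 treats the estimators of [3], and Section 6 evaluates our bounds for their three examples. The longer proofs are in Appendix A.

## 2 Information in a discretely observed process

Consider a linear birth-and-death process with rates $\theta=(\lambda,\mu)\in(0,\infty)^2$, and write $\omega=\lambda-\mu$ and $r=\mu/\lambda$. Given $a\ge1$ individuals at time $0$, the size $Z$ at time $t$ is the sum of independent family sizes $X_1,\dots,X_a$. Each equals $0$ with probability $\alpha$ and $k\ge1$ with probability $pq\beta^{k-1}$, where
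$$
\alpha=\frac{\mu(e^{\omega t}-1)}{\lambda e^{\omega t}-\mu},\qquad \beta=\alpha/r,\qquad p=1-\alpha,\qquad q=1-\beta,
$$
and $\alpha=\beta=\lambda t/(1+\lambda t)$ if $\omega=0$. For fixed $t$ the map $\theta\mapsto(\alpha,\beta)$ is a diffeomorphism onto $(0,1)^2$. For fixed $\theta$, $\max(\alpha,\beta)$ increases from $0$ to $1$ with $t$. The probability generating function (PGF) of $X_1$ is
$$
f(s)=1-pv,\qquad v=\frac{1-s}{1-\beta s},
$$
and its mean, variance and third cumulant are
$$
m=\frac pq=e^{\omega t},\qquad \sigma^2=\frac{p(\alpha+\beta)}{q^2},\qquad \kappa_3=\eta\sigma^2,\quad\text{where}\quad \eta=\frac1q\Big(2\alpha+\beta+\frac{\lambda-\mu}{\lambda+\mu}\Big).
$$

Two scores of a transition are easy to describe. The family is closed under exponential tilting, so $Z-am$ is one. Moreover $1/(1-f)=1/\{m(1-s)\}+b$ with $b=\beta/p$, so $\partial f/\partial b=p^2v^2$ at fixed $m$. The score for $b$ is therefore $p^2S$, where the function $S$ of $Z$ is determined by
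$$
\mathsf E(Ss^Z)=af^{a-1}v^2. \tag{2.1}
$$
Differentiation at $s=1$ shows that $S$ is orthogonal to $1$ and $Z$, and that $\mathsf E(SZ^2)=2a/q^2$. On differentiating the first two moments of $Z$ with respect to $\theta$, we find that the score for $\theta$ is
$$
c_1(Z-am)+c_2S,\qquad c_1=\nabla m/\sigma^2,\quad c_2=q^2(\nabla\sigma^2-\eta\nabla m)/2 .
$$
The vectors $c_1$ and $c_2$ form a basis of $\mathbb R^2$, because $Z-am$ and $S$ are linearly independent scores.

A *design* is a finite collection of independent trajectories, each with a given initial size and finitely many given observation times. Asymptotic statements refer to $M\to\infty$ replicates of a design. Sums without limits run over the observed transitions from a size $a\ge1$ to a size $k$ in time $t$.

Suppose that for each $(a,t)$ we may use the functions in a finite-dimensional space $\mathcal H\subset L^2(Z)$ containing $1$ and $Z$. Consider estimating functions $\Psi$ that sum centred elements of these spaces, with coefficients depending on $\theta$ and on the past. The Godambe information $(\mathsf E\nabla\Psi)^\top\mathsf{Var}(\Psi)^{-1}(\mathsf E\nabla\Psi)$ is largest when $\Psi$ sums the orthogonal projections of the scores onto $\mathcal H$, and it then equals $\mathsf{Var}(\Psi)$ [6; 14, Lemma 1]. Thus the maximum is
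$$
\mathbf I_{\mathcal H}=\mathsf E\sum\big(a\sigma^2c_1c_1^\top+J_{\mathcal H}\,c_2c_2^\top\big), \tag{2.2}
$$
where $J_{\mathcal H}$ is the second moment of the projection of $S$. The Fisher information $\mathbf I$ is given by (2.2) with $J=\mathsf E(S^2)$ in place of $J_{\mathcal H}$.

The *efficiency* of an asymptotic covariance matrix $\Sigma$ is $\min_{c\ne0}c^\top\mathbf I^{-1}c/c^\top\Sigma c$, which does not depend on the parametrisation. The *worst-case efficiency* of $\mathcal H$ is the infimum over all designs of the efficiency of $\mathbf I_{\mathcal H}^{-1}$.

**Lemma 1.** *The worst-case efficiency of $\mathcal H$ is $\inf_{a,t}J_{\mathcal H}/J$. It is unchanged if only $\lambda$, or only $\mu$, is of interest.*

*Proof.* By (2.2), $\mathbf I_{\mathcal H}\ge(\inf J_{\mathcal H}/J)\,\mathbf I$ for every design. Conversely, take $L$ trajectories of initial size $a$ and one of initial size $a'$, all observed once at time $t$. Write $(1,0)^\top$ or $(0,1)^\top$ as $b_1c_1+b_2c_2$. Then $b_2\neq0$, because $c_1$ is proportional to $(1,-1)^\top$. The corresponding variance is
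$$
\frac{b_1^2}{(La+a')\sigma^2}+\frac{b_2^2}{LJ_{\mathcal H}(a,t)+J_{\mathcal H}(a',t)},
$$
and likewise for $J$. By Lemma 3 below, $J(a',t)$ is bounded in $a'$. On letting $a'\to\infty$ and then $L\to\infty$, the ratio of the variances tends to $J_{\mathcal H}(a,t)/J(a,t)$. $\square$

When $\mathcal H$ consists of the polynomials of degree at most $n$, we write $J_n$ and $\mathbf I_n$, and denote the worst-case efficiency by $\mathcal E_n$. It depends only on $r$.

## 3 Quadratic estimating equations

The optimal quadratic estimating function of Crowder [2] and Godambe and Thompson [7] takes a simple form here. Let
$$
Q=(Z-am)^2-\eta(Z-am)-a\sigma^2,\qquad \delta=\frac{p\alpha\beta}{\alpha+\beta}.
$$

**Lemma 2.** *The projection of $S$ onto the quadratics is $q^2J_2Q/(2a)$, where*
$$
\frac a{J_2}=\delta+p\beta^2+\frac{a-1}2\,p^2(\alpha+\beta)^2. \tag{3.1}
$$
*If $a=1$, then $J=1/\delta$ and*
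$$
\frac{J_n}J=1-\frac{1+\alpha/\beta}{1+\alpha\sum_{l=1}^n\beta^{-l}} . \tag{3.2}
$$

The optimal quadratic estimating equation is therefore
$$
\sum\left[\frac{\nabla m}{\sigma^2}(k-am)+\frac{\nabla\sigma^2-\eta\nabla m}{2\sigma^4(a-1+\chi)}\big\{(k-am)^2-\eta(k-am)-a\sigma^2\big\}\right]=0, \tag{3.3}
$$
where $\chi=2\beta\{\alpha+\beta(\alpha+\beta)\}/\{p(\alpha+\beta)^3\}$. Setting $\eta=0$ and $\chi=1$ gives the Gaussian quasi-likelihood equation of [3], so the two cost about the same to evaluate.

The contribution of one replicate to (3.3) is unbiased, square-integrable and smooth in $\theta$. Its derivatives are locally dominated by polynomials in the counts, and its expected derivative $-\mathbf I_2$ is non-singular. These are the hypotheses of Theorems 5.41 and 5.42 of van der Vaart [18]. Hence (3.3) has a consistent sequence of roots $\hat\theta$, and $\sqrt M(\hat\theta-\theta)\to\mathcal N(0,\mathbf I_2^{-1})$ in distribution.

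To bound the efficiency from below we must bound $J$ from above, without an explicit expression for it.

**Lemma 3.** *For $a\ge3$ and any real $c$,*
$$
\frac aJ\ge\delta+\frac{(a-1)p^2}{2h(c)},\qquad h(c)=(1-c)^2+\frac{(p+c\alpha)^2}{2\alpha\beta}+\frac{c^2(3\alpha+p^2/\beta)}{(a-2)p}. \tag{3.4}
$$
*For $a\le2$ the same holds with $c=0$ and the last term of $h$ omitted.*

Taking $c=0$ and comparing (3.1) with (3.4) term by term, we obtain a bound free of the population size:
$$
\frac J{J_2}\le\max\left\{1+\frac{1+r}r\,\beta,\;\;(\alpha+\beta)^2+\frac{(1+r)^2}{2r}\,p^2\right\}. \tag{3.5}
$$
The first entry is the exact value of $J/J_2$ when $a=1$. This leads to our main result.

**Theorem 1.** *Let $r=\mu/\lambda$.*

*(i) If $r\le0.783$, then*
$$
\mathcal E_2=\frac{\mu}{\lambda+2\mu}.
$$

*(ii) If $3/4\le r\le4$, then $\mathcal E_2\ge3/10$.*

*(iii) If $r\ge1$, then $\mathcal E_2\ge\{6+(1+r)/(2e)\}^{-1}$. Moreover $r\mathcal E_2\to2e$ as $r\to\infty$.*

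*(iv) If $r\le1$, then $\mathcal E_n\le(n-1)\mu/(\lambda+n\mu)$ for every $n\ge2$. For $n=2$ the inequality is strict when $0.802\le r\le1$, and $\mathcal E_2<0.317$ when $r=1$.*

Part (iv) shows that the range in (i) is almost the largest possible. We have not determined $\mathcal E_2$ exactly outside it, but for $0.783<r\le1$ it lies between $3/10$ and $1/3$. By (i) and (ii), if $\lambda/2\le\mu\le4\lambda$ then no design makes an asymptotic standard error from (3.3) more than twice that of the MLE.

The two extremes have different causes. In (i) the worst case is a single ancestor observed after a long time, when polynomials approximate the indicator of extinction poorly. In (iii) it is a large declining population counted about once per death, when the information lies in the rare increases of the count.

## 4 One value of the generating function

By Theorem 1(iv), $\inf_r\mathcal E_n=0$ for every $n$, so higher moments cannot give a guarantee that is free of the rates. Instead we add a single function $s^Z$. Let $\gamma=1-\alpha-\beta$ and
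$$
s=\begin{cases}\dfrac{\sqrt{a\alpha\gamma}-\alpha}{\sqrt{a\alpha\gamma}+\gamma},&\alpha\gamma\le\beta<p^2,\\[1.2em]\dfrac{\sqrt{a\beta}+1}{\sqrt{a\beta}+\beta},&\beta<\alpha\gamma,\\[1em]1,&\text{otherwise}.\end{cases} \tag{4.1}
$$
In the first two cases $\gamma>0$, and in the third nothing is added. For $a\ge8$ let $\mathcal H^*$ be spanned by $1$, $Z$, $Z^2$ and $s^Z$. For $a\le7$ let it be spanned by $1$, $Z$ and $S$; the transition probability is then a sum of at most seven terms.

**Theorem 2.** *For all $\lambda,\mu>0$ and every design, $\mathbf I/10\le\mathbf I_{\mathcal H^*}\le\mathbf I$.*

For $a\ge8$, the projection onto $\mathcal H^*$ needs only (2.1), four moments of $Z$, the value $f(s^2)$, and $f$ and its first two derivatives at $s$. The resulting estimating function is thus exactly unbiased and takes a bounded number of elementary operations per transition. Theorem 2 also determines the Fisher information of every transition in closed form, up to an absolute constant.

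Like the optimal weights, $s$ is evaluated here at the true rates; in practice it would be computed from a preliminary estimate. We have not optimised the constants $8$ and $10$.

## 5 The Galton–Watson and saddlepoint estimators

For equally spaced counts, the Gaussian quasi-likelihood of [3] yields the Galton–Watson (GW) estimators, which solve
$$
\sum(k-am)=0,\qquad\sum a^{-1}\{(k-am)^2-a\sigma^2\}=0. \tag{5.1}
$$
The saddlepoint likelihood is the product over the transitions of
$$
\tilde p_k=\{2\pi K''(\tilde x)\}^{-1/2}\exp\{K(\tilde x)-\tilde xk\},\qquad k\ge1,
$$
where $K(x)=a\log f(e^x)$ and $K'(\tilde x)=k$, with $\tilde p_0=\alpha^a$.

**Theorem 3.** *(i) For all $\lambda,\mu>0$, the infimum of the efficiency of the GW estimators over equally spaced designs is zero. If $\lambda>\mu$ and the design is one trajectory started from one individual and observed on $[0,T]$, then the upper limit of the efficiency as the spacing tends to zero is $O(T^2e^{-\omega T})$ as $T\to\infty$.*

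*(ii) If the number of transitions with $k=a$ exceeds $2\sum|k-a|$, then the saddlepoint likelihood tends to infinity as $\lambda=\mu\to0$.*

*Proof.* (i) Let $A_i=\mathsf E\sum a^i$ for one replicate, and let $\kappa_4$ be the fourth cumulant of $X_1$. The expected derivative of (5.1) with respect to $(m,\sigma^2)$ is diagonal, so the estimator of $\sigma^2$ has asymptotic variance $(\kappa_4A_{-1}+2\sigma^4A_0)/A_0^2$. Omitting the weight $a^{-1}$ gives the variance $(\kappa_4A_1+2\sigma^4A_2)/A_1^2$, which is at least the information bound.

As $t\to0$ we have $\kappa_4\sim(\lambda+\mu)t$ and $\sigma^4=O(t^2)$. If $A_2/A_1$ stays bounded, the efficiency is therefore at most $\{1+o(1)\}A_0^2/(A_1A_{-1})$. For two trajectories of initial sizes $1$ and $a$, each observed once, this ratio is $4a/(1+a)^2$, which is arbitrarily small. For the trajectory on $[0,T]$, the claim follows from
$$
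tA_0\le T,\qquad tA_1\to\frac{e^{\omega T}-1}\omega,\qquad\liminf tA_{-1}\ge\int_0^Te^{-(\lambda+\mu)u}\,du .
$$

(ii) Let $\lambda=\mu\to0$. If $k=a$, then $\tilde x=0$ and $\tilde p_k=(4\pi a\lambda t)^{-1/2}$. For small $\lambda$ we have $\gamma>0$, and the factorisation
$$
f(s)=\frac{\alpha+\gamma s}{q}\cdot\frac q{1-\beta s} \tag{5.2}
$$
shows that $Z$ is distributed as a sum of independent Bernoulli and geometric variables. This remains true after tilting, so $K''(\tilde x)\le k(1+k)$. Also $\exp\{K(\tilde x)-\tilde xk\}\ge\mathsf P(Z=k)$. Hence $\tilde p_k$ is at least a constant times $\lambda^{|k-a|}$, and this holds for $k=0$ too. Multiplying these bounds gives the result. $\square$

Suppose that the spacing decreases on a fixed time interval. The expected number of transitions with $k=a$ diverges, while $\mathsf E\sum|k-a|$ is at most the expected number of births and deaths. So for every sufficiently fine design, almost surely the saddlepoint likelihood has no global maximum for large $M$. We make no claim about its local maxima.

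## 6 Applications

Table 1 evaluates our bounds at the MLEs reported in [3] for two bird populations and an influenza outbreak. All three lie in the range of Theorem 1(i). The last column is the reciprocal of (3.5) at the spacing actually used, rounded down. Since it holds for every $a$, it also bounds the fraction of the conditional information retained along the single observed trajectory.

| | $\hat\lambda$ | $\hat\mu$ | $r$ | $\mathcal E_2$ | Bound at $t=1$ |
|---|---|---|---|---|---|
| Black robin | 0.318 | 0.190 | 0.597 | 0.272 | 0.58 |
| Whooping crane | 0.193 | 0.149 | 0.772 | 0.303 | 0.61 |
| H1N1 influenza | 0.841 | 0.658 | 0.782 | 0.305 | 0.47 |

*Table 1: Worst-case efficiency of (3.3) over all designs, and a lower bound for the efficiency at unit spacing.*

## Appendix A: Proofs of theorems

All our upper bounds for $J$ use one device. Let $W$ be a square-integrable variable on a probability space carrying $Z$. For $0<s<1$, call $\mathsf E(Ws^Z)$ its *transform* and $\mathsf E(Ws^Z)/\mathsf E(s^Z)$ its *symbol*. If $Z$ is a sum of independent parts, then the symbol of a product of functions of different parts is the product of their symbols.

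If $W$ has the transform (2.1), then $\mathsf E(W\mid Z)=S$. So if $W_1,\dots,W_n$ are orthogonal and all have this transform, Jensen's inequality for their best convex combination gives
$$
\frac1J\ge\sum_{i=1}^n\frac1{\mathsf E(W_i^2)}. \tag{A.1}
$$
This is the usual argument for Stam's inequality [17]. We build the $W_i$ from Hoeffding's decomposition [10], which Madiman and Barron [13], among others, apply to the location information of sums. The additional ingredient here is an algebraic relation between two symbols, which lets us represent the same score at several orders of the decomposition.

We also use the Meixner polynomials $P_l^{(j)}$ of degree $l$, defined for $j\ge1$ by
$$
\sum_{l\ge0}\binom{j+l-1}lP^{(j)}_l(k)\,z^l=(1-z/\beta)^k(1-z)^{-k-j}.
$$
Let $g=q/(1-\beta s)=1-\beta v$, and let $G$ be negative binomial with PGF $g^j$. The variables $P_l^{(j)}(G)$ are orthogonal, and
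$$
\mathsf E\{P^{(j)}_l(G)^2\}=\left\{\binom{j+l-1}l\beta^l\right\}^{-1},\qquad\mathsf E\{P_l^{(j)}(G)s^G\}=g^jv^l. \tag{A.2}
$$
Orthogonality and the first formula are in [11, §9.10]. The second follows on multiplying the generating function by $s^G$ and taking expectations, which gives $g^j(1-zv)^{-j}$. Finally, we need the telescoping sum
$$
\sum_{l\ge2}\binom{j+l-1}l^{-1}=\frac2{j(j-2)},\qquad j\ge3. \tag{A.3}
$$

*Proof of Lemma 2.* Write $X=X_1$, and put
$$
\varphi(k)=\frac{1_{\{k=0\}}}\alpha-\frac{1_{\{k>0\}}}p,\qquad\psi(k)=\frac{1_{\{k>0\}}}p\,P_1^{(1)}(k-1).
$$
Then $\varphi(X)$ and $\psi(X)$ are centred and orthogonal, with second moments $1/(p\alpha)$ and $1/(p\beta)$. Since $sg=1-v$, their transforms with respect to $X$ are $v$ and $v(1-v)$. For $a=1$ it follows that $S=\varphi-\psi$ and $J=1/\delta$.

This $S$ is affine on $k\ge1$ and orthogonal to affine functions, so it is a multiple of the residual of $1_{\{X=0\}}$ after linear regression on $X$. Hence $J_n/J=1-\delta_n/\delta_1$, where $\delta_n$ is the squared distance from $1_{\{X=0\}}$ to the polynomials of degree at most $n$.

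We have $P_l^{(1)}(-1)=\beta^{-l}$. By (A.2) and the Cauchy–Schwarz inequality, the least value of $\mathsf E\{P(X)^2\mid X>0\}$ over such polynomials $P$ with $P(0)=c$ is $c^2/\sum_{l=0}^n\beta^{-l}$. Therefore
$$
\delta_n=\min_c\left\{\alpha(1-c)^2+\frac{pc^2}{\sum_{l=0}^n\beta^{-l}}\right\}=\frac{p\alpha}{1+\alpha\sum_{l=1}^n\beta^{-l}}.
$$
This proves (3.2), and with it (3.1) for $a=1$.

For general $a$, let $Q_1$ denote $Q$ for one ancestor. Then
$$
Q=\sum_iQ_1(X_i)+2\sum_{i<j}(X_i-m)(X_j-m).
$$
Thus $Q$ is orthogonal to $1$ and $Z$, and $\mathsf{Var}(Q)=a\mathsf{Var}(Q_1)+2a(a-1)\sigma^4$. As $\mathsf E(SQ)=2a/q^2$, we get $a/J_2=q^4\mathsf{Var}(Q)/(4a)$. This gives (3.1) and the stated projection. $\square$

*Proof of Lemma 3.* The case $a=1$ is in Lemma 2. The symbols of $\varphi(X_i)$ and $\psi(X_i)$ are $U=v/f$ and $Y=v(1-v)/f$. For $i+j\le a$, apply $\varphi$ to $i$ of the families and $\psi$ to $j$ others, multiply, and average over all choices of the two sets. The resulting variables are mutually orthogonal, and have symbols $U^iY^j$ and second moments
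$$
\left\{\frac{a!}{i!\,j!\,(a-i-j)!}(p\alpha)^i(p\beta)^j\right\}^{-1}.
$$

The symbol of $S/a$ is $v^2/f=U-Y$. Since $f=\alpha+p(1-v)$, we have the relation $U-Y=\alpha U^2+pUY$. Adding $c\alpha U\{\alpha U^2+pUY-(U-Y)\}=0$ to its right-hand side gives
$$
U-Y=(1-c)\alpha U^2+(p+c\alpha)UY+c\alpha^2U^3+c\alpha p\,U^2Y.
$$
The two sides define orthogonal variables with the symbol of $S/a$. Their second moments are $1/(a\delta)$ and $h(c)/\{\binom a2p^2\}$, so (A.1) gives (3.4). $\square$

When $r$ is very small or very large we need representations of all orders. Suppose that $\gamma>0$ and $a\ge2$, and put
$$
x=\frac{\alpha\gamma}{p^2},\qquad y=\frac\beta{p^2},\qquad u_i=\binom{a+i-1}iy^i,\qquad d_j=\binom ajx^j,
$$
$$
V_0=\frac{axy}{x+y},\qquad V=V_0+a^2xy.
$$
If $x\le y$, let $n_l=u_l$ and $\epsilon=ax$. If $x>y$, let $n_l=d_l$ and $\epsilon=ay$. In both cases
$$
x+y=(\alpha+\beta)/p,\qquad\epsilon\le n_1,\qquad\epsilon n_1=a^2xy,\qquad\epsilon\le2V_0. \tag{A.4}
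$$
Let $\bar n=\sum_{l\ge2}n_l$, which is finite exactly in the first two cases of (4.1). Let $J_s$ be $J_{\mathcal H}$ for the span of $1$, $Z$ and $s^Z$. Write $R=a^2/(p^4J)$, and define $R_2$ and $R_s$ in the same way from $J_2$ and $J_s$.

**Lemma 4.** *Suppose that $\gamma>0$ and $a\ge2$.*

*(a) $R_2\le2V+n_2$.*

*(b) $R\ge V+\{1/(\epsilon\bar n)+C/n_2\}^{-1}$, where $C=4$ if $x>y$, and $C=7$ if $x\le y$ and $a\ge8$.*

*(c) If $a\ge8$, $\bar n<\infty$ and $s$ is given by (4.1), then $s^Z$ is square-integrable and $R_s\le5V+3\epsilon\bar n$.*

*Proof.* (a) We have $p^4xy/(x+y)=\delta-p\alpha\beta$ and $p^4y(x+y)=p\alpha\beta+p\beta^2$. Hence (3.1) reads $R_2=V+u_2+d_2$. If $x\le y$ then $d_2\le a^2xy\le V$, and if $x>y$ then $u_2\le a^2xy\le V$.

(b) By (5.2) we may realise $Z$ as the sum of a variable $G$ with PGF $g^a$ and $a$ Bernoulli variables with success probability $\gamma/q$, all independent. The function of a Bernoulli variable equal to $1/\alpha$ at $0$ and to $-1/\gamma$ at $1$ is centred, and has symbol $v/f$ and second moment $1/(\alpha\gamma)$. Average its products over all sets of $j$ Bernoulli variables, and multiply by $p^{i+j}P_i^{(a)}(G)$. This gives orthogonal variables with symbols $A^iB^j$ and second moments $1/(u_id_j)$, where
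$$
A=pv,\qquad B=pv/f=A/(1-A).
$$

The symbol of $p^2S/a$ is $AB$. Iterating the relation $B-A=AB$ gives, for $l\ge2$,
$$
AB=\sum_{i=2}^lA^i+A^lB,\qquad AB=\sum_{j=2}^l(-B)^j-(-B)^lA. \tag{A.5}
$$
We use the first identity if $x\le y$, and the second, with $l\le a$, if $x>y$. The variables corresponding to $B-A$ and to the monomial $AB$ have second moments $1/V_0$ and $1/(a^2xy)$. They are orthogonal to each other and to all terms on the right of (A.5). By (A.1) it is enough to find averages of these right-hand sides whose second moments have infimum at most $1/(\epsilon\bar n)+C/n_2$.

If $\bar n=\infty$, then $x\le y$ and $y\ge1$, and we let $l\to\infty$ in (A.5). The second moment tends to $\sum_{i\ge2}1/u_i$, which by (A.3) is at most $(a+1)/\{(a-2)u_2\}\le7/u_2$.

Otherwise, average over $l$ with probabilities $w_l=n_l/\bar n$, and put $\bar w_l=\sum_{i\ge l}w_i$. The second moment is
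$$
\sum_{l\ge2}\frac{w_l^2}{\epsilon n_l}+\sum_{l\ge2}\frac{\bar w_l^2}{n_l}=\frac1{\epsilon\bar n}+\frac{1+D}{n_2},\qquad D=n_2\sum_{l\ge3}\frac{\bar w_l^2}{n_l},
$$
where terms with $n_l=0$ are omitted. Once $D$ is finite, an infinite average converges in $L^2$, and its symbol is $AB$ because $0<A<1$. It remains to show that $D\le C-1$. Write $\ell=\sum_{l\ge3}\bar w_l=\sum_{l\ge3}(l-2)w_l$.

Suppose that $x>y$. If $a=2$ then $D=0$, so let $a\ge3$. The sequence $d_l$ is log-concave, so $\bar w_l/d_l$ decreases in $l$ and $D\le\ell d_2/d_3$. For $l\ge3$ we have $ld_l\le(a-2)xd_{l-1}$, so $\ell\le(a-2)x=3d_3/d_2$. Hence $D\le3$.

Suppose that $x\le y<1$. Summing $(l-2)u_l\le(a+l-3)yu_{l-1}$ over $l\ge3$ gives $\ell\le y(a+\ell)$, that is, $(1-y)\ell\le ay$. Put
$$
F(l,n)=\int_0^1lz^{l-1}(1-yz)^n\,dz,
$$
which is non-increasing in $l$. The beta integral for negative binomial tails reads $\sum_{i\ge l}u_i=u_l(1-y)^{-a}F(l,a-1)$, so
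$$
D=\sum_{l\ge3}\bar w_l\,F(l,a-1)/F(2,a-1).
$$
By convexity $(1-yz)^2\le(1-y)+y(1-z)^2$. Also $(1-z)^2\sum_{l\ge3}lz^{l-1}=3z^2-2z^3\le3z^2$. Therefore
$$
\sum_{l\ge3}\bar w_lF(l,a-1)\le\{(1-y)\ell+y\}F(3,a-3)\le(a+1)yF(3,a-3).
$$
Integration by parts gives $nyF(3,n-1)\le3F(2,n)$. Using this with $n=a-2$ and with $n=a-1$, we obtain $yF(3,a-3)\le3F(2,a-2)/(a-2)$ and
$$
F(2,a-2)=F(2,a-1)+\tfrac23yF(3,a-2)\le\frac{a+1}{a-1}F(2,a-1).
$$
Thus $D\le3(a+1)^2/\{(a-1)(a-2)\}$, which is less than $6$ for $a\ge8$.

(c) Evaluate $A$ and $B$ at the point (4.1). If $x\le y$, then $B=\epsilon^{-1/2}$ and $A=(1+\epsilon^{1/2})^{-1}$. If $x>y$, then $A=-\epsilon^{-1/2}$ and $B=-(1+\epsilon^{1/2})^{-1}$. In both cases $f(s)=1-A>0$ and $yA^2<1$. Since $1-yA^2=q(1-\beta s^2)/(1-\beta s)^2$, we have $\beta s^2<1$, so $W=s^Z/f(s)^a$ is square-integrable.

From (5.2), $\mathsf E(W)=1$ and
$$
\mathsf E(W^2)=(1-yA^2)^{-a}(1+xB^2)^a=\sum_{i,j\ge0}u_id_jA^{2i}B^{2j},\qquad\mathsf{Cov}(W,Z)=-am(yA+xB).
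$$
Also $\mathsf{Var}(Z)=am^2(x+y)$, and $\mathsf E(SW)=aAB/p^2$ by (2.1). Hence $R_s$ is the residual variance of $W$ after regression on $Z$, divided by $A^2B^2$. Now
$$
u_1A^2+d_1B^2-\frac{a(yA+xB)^2}{x+y}=V_0(B-A)^2=V_0A^2B^2,
$$
so
$$
R_s=V_0+\sum_{i+j\ge2}u_id_jA^{2i-2}B^{2j-2}.
$$

One of $A^2$ and $B^2$ equals $1/\epsilon$, and the other equals $z=(1+\epsilon^{1/2})^{-2}<1$. Let $\Pi$ be the full series in the former: $\Pi=\sum_jd_j\epsilon^{-j}=(1+1/a)^a$ if $x\le y$, and $\Pi=\sum_iu_i\epsilon^{-i}=(1-1/a)^{-a}$ if $x>y$. Its first two terms equal $1$, and $\Pi\le3$ for $a\ge8$. Therefore
$$
R_s=V_0+\epsilon\Big\{\frac{\Pi-2}z+(\Pi-1)n_1+\Pi\sum_{l\ge2}n_lz^{l-1}\Big\}\le V_0+\epsilon(2+2\epsilon+2n_1+3\bar n),
$$
and (A.4) completes the proof. $\square$

*Proof of Theorem 1.* Write $\Lambda=J/J_2$, so that $1/\mathcal E_2=\sup_{a,t}\Lambda$ by Lemma 1. We start with (iv).

**Part (iv).** If $r\le1$, then $\beta\to1$ and $\alpha\to r$ as $t\to\infty$. So (3.2) tends to $(n-1)r/(1+nr)$, which is the stated bound.

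For the other claims, project $S$ onto the span of $1$, $Z$ and $1_{\{Z=0\}}$. By (2.1), $\mathsf E(S1_{\{Z=0\}})=a\alpha^{a-1}$. The indicator has residual variance $\alpha^a-\alpha^{2a}-\alpha^{2a}ap/(\alpha+\beta)$ after regression on $Z$. Hence
$$
\frac aJ\le\frac{\alpha^2}a\Big(\alpha^{-a}-1-\frac{ap}{\alpha+\beta}\Big). \tag{A.6}
$$
For $a=2$ the right-hand side is $\delta+p^2/2$. If $r<1$ and $t\to\infty$, comparison with (3.1) shows that $\liminf\Lambda$ is at least an average, with positive weights, of $(1+2r)/r$ and $(1+r)^2$. The second number is the larger when $r^3+2r^2-r-1>0$, which holds for $r\ge0.802$.

If $r=1$, let $a\to\infty$ with $ap=\nu$ fixed. Then (3.1) and (A.6) give
$$
\mathcal E_2\le\frac{e^\nu-1-\nu/2}{\nu(3/2+2\nu)},
$$
which equals $0.31697\ldots$ at $\nu=0.35$.

**Part (i).** The first entry in (3.5) is at most $(1+2r)/r$. The second equals $(1+r)^2\{\beta^2+(1-r\beta)^2/(2r)\}$. This is convex in $\beta\in[0,1]$, so it is at most the larger of its end values, namely $(1+r)^2(1+r^2)/(2r)$. That in turn is at most $(1+2r)/r$ when
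$$
r^4+2r^3+2r^2-2r-1\le0.
$$
This polynomial is convex for $r\ge0$, and it is negative at $0$ and at $0.783$. Thus $\mathcal E_2\ge r/(1+2r)$, and (iv) gives equality.

**Part (ii).** For $r\ge1$ we have $\beta=\alpha/r<1/r$, and (3.5) gives
$$
\Lambda\le(1+1/r)^2\max(1,\alpha^2+rp^2/2)\le(1+1/r)^2\max(1,r/2). \tag{A.7}
$$
This is less than $10/3$ for $4/3\le r\le4$.

Now let $3/4\le r\le4/3$. The first entry in (3.5) is at most $10/3$, which settles the case $a=1$. The second is at most $(\alpha+\beta)^2+49p^2/24$. If $p\ge1/5$ we use $\alpha+\beta\le2-p$, and if $\beta\le4/5$ we use $\alpha+\beta\le9/5-p$. The resulting bounds are convex in $p$ and are less than $10/3$ at the ends of $[1/5,1]$ and of $[0,1]$ respectively.

There remains the case $a\ge2$ and $\alpha,\beta>4/5$. Put $\nu=(a-2)p$, $\nu'=\min(\nu,1)$ and $c=\nu'/4$. By (3.1) and (3.4) it suffices to prove that
$$
(\nu+p)\Big\{(\alpha+\beta)^2-\frac{10}{3h(c)}\Big\}\le2\Big\{\frac{7\alpha\beta}{3(\alpha+\beta)}-\beta^2\Big\}. \tag{A.8}
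$$
The right-hand side decreases in $\beta\in[4/5,1]$, so it is at least $2(1-4p)/\{3(2-p)\}\ge(1-4p)/3>0$.

For the left-hand side, note that $3\alpha+p^2/\beta\le3$ and
$$
\frac{(p+c\alpha)^2}{2\alpha\beta}\le\frac{25}{32}p^2+\frac54pc+\frac58c^2\le\frac p2+\frac58c^2 .
$$
Therefore
$$
h(c)\le1+\frac p2-\frac{\nu'}2+\frac{13\nu'}{128}+\frac{3\nu'}{16}\le1+\frac p2-\frac{\nu'}5.
$$
Using $1/h\ge2-h$ and $(\alpha+\beta)^2\le(2-p)^2\le4-19p/5$, we see that the expression in braces on the left of (A.8) is at most $\frac23(1-3p-\nu')$. If $\nu\ge1$ this is negative. If $\nu<1$, the left-hand side is at most
$$
\tfrac23(\nu+p)(1-3p-\nu)\le(1-2p)^2/6\le(1-4p)/3,
$$
because $4p+4p^2<1$. This proves (A.8).

**Part (iii).** If $a=1$, then $\Lambda\le3$. If $p\le2/r$, then $\alpha^2+rp^2/2\le1$, and (A.7) gives $\Lambda\le4$.

Otherwise $\gamma=p-\beta>1/r$, so $\alpha\gamma>\beta$ and Lemma 4 applies with $x>y$. The function $z\mapsto z/(1+Vz)$ is subadditive and at most $z$, so Lemma 4(b) gives $1/R\le1/(V+\epsilon\bar n)+4/d_2$, as well as $R\ge V$. By Lemma 4(a),
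$$
\Lambda=\frac{R_2}R\le6+\frac{d_2}{V+\epsilon\bar n}.
$$
Now $V+\epsilon\bar n=V_0+ay\{(1+x)^a-1\}\ge V_0(1+x)^a$, and $(a-1)x(1+x)^{-a}\le(1-1/a)^a\le1/e$. Hence
$$
\Lambda\le6+\frac{x+y}{2ey}=6+\frac{p(1+r)}{2e},
$$
which proves the lower bound for $\mathcal E_2$.

For the converse, fix $a\ge2$, choose $t$ so that $\alpha=1/a$, and let $r\to\infty$, so that $\beta\to0$. The coefficient of $s^{a+1}$ in (2.1) tends to $ap^{a-1}$, while $\mathsf P(Z=a+1)\sim a\beta p^a$. The contribution of this single value to $\mathsf E(S^2)$ gives $\liminf\beta J\ge ap^{a-2}$. Since $a/J_2\to(a-1)p^2\alpha^2/2$, we obtain
$$
\liminf\Lambda/r\ge(a-1)\alpha p^a/2=(1-1/a)^{a+1}/2.
$$
Letting $a\to\infty$ shows that $\limsup r\mathcal E_2\le2e$. $\square$

*Proof of Theorem 2.* By (2.2) it suffices to show that $J\le10J_{\mathcal H^*}$ for $a\ge8$.

**Case $\gamma>0$.** Here $J_{\mathcal H^*}\ge\max(J_2,J_s)$. By Lemma 4,
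$$
\frac{a^2}{p^4J_{\mathcal H^*}}\le5V+\min(n_2,3\epsilon\bar n)\le5V+10\Big(\frac1{\epsilon\bar n}+\frac7{n_2}\Big)^{-1}\le10R.
$$
When $\bar n=\infty$ only parts (a) and (b) are used.

**Case $\gamma\le0$ and $\alpha\ge1/8$.** Now $p\le\beta$. The entries in (3.5) are at most $2+1/\alpha\le10$ and $(1+\alpha)^3/(2\alpha)\le6$, so $J\le10J_2$.

**Case $\gamma\le0$ and $\alpha<1/8$.** Now $\beta\ge p>7/8$. Put $p'=p/\beta\in(7/8,1]$, so that $f=1-p'+p'g$. We may therefore realise $Z$ as a variable with conditional PGF $g^N$, where $N$ is binomial with parameters $a$ and $p'$. Let $\pi_j=\mathsf P(N=j)$ and $z=\beta v=1-g$.

By (A.2), the variables $1_{\{N=j\}}\beta^lP_l^{(j)}(Z)/\pi_j$ are orthogonal, with transforms $g^jz^l$ and second moments at most $\{\pi_j\binom{j+l-1}l\}^{-1}$. For $j=0$ we use only $1_{\{N=0\}}/\pi_0$, whose transform is $1$. The transform of $p'\beta^2S$ is
$$
p'af^{a-1}z^2=\sum_{j=1}^aj\pi_j\,g^{j-1}z^2 .
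$$
For $j\ge3$ write $g^{j-1}z^2=\sum_{l\ge2}g^jz^l$. Leave the term $gz^2$ for $j=2$ as it is, and for $j=1$ write $z^2=1-g-gz$. By (A.1) and (A.3),
$$
p^2\beta^2J\le\sum_{j\ge3}\frac{2j\pi_j}{j-2}+2\pi_1+\frac{4\pi_2^2}{\pi_1}+\frac{\pi_1^2}{\pi_0}\le6+a^38^{3-a}+a^28^{2-a}\le7 .
$$
If $p'=1$, only the term $j=a$ occurs. On the other hand, (3.1) gives
$$
\frac a{p^2\beta^2J_2}\le\frac{1+\alpha/\beta^2}p+\frac{a-1}2\Big(1+\frac\alpha\beta\Big)^2\le\frac43+\frac23(a-1)\le a .
$$
Hence $J\le7J_2$. $\square$

## References

1. Chen, R. and Hyrien, O. (2011). Quasi- and pseudo-maximum likelihood estimators for discretely observed continuous-time Markov branching processes. *J. Statist. Plann. Inference* 141, 2209–2227.
2. Crowder, M. (1987). On linear and quadratic estimating functions. *Biometrika* 74, 591–597.
3. Davison, A. C., Hautphenne, S. and Kraus, A. (2018). Parameter estimation for discretely-observed linear birth-and-death processes. arXiv:1802.05015. Published in *Biometrics* 77 (2021).
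4. Duval, C. and Hoffmann, M. (2011). Statistical inference across time scales. *Electron. J. Statist.* 5, 2004–2030.
5. Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *J. R. Statist. Soc. B* 43, 20–27.
6. Godambe, V. P. and Heyde, C. C. (1987). Quasi-likelihood and optimal estimation. *Int. Statist. Rev.* 55, 231–244.
7. Godambe, V. P. and Thompson, M. E. (1989). An extension of quasi-likelihood estimation. *J. Statist. Plann. Inference* 22, 137–152.
8. Goodman, J. (2022). Asymptotic accuracy of the saddlepoint approximation for maximum likelihood estimation. *Ann. Statist.* 50, 2021–2046.
9. Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27, 324–335.
10. Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.
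11. Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their $q$-Analogues*. Springer.
12. Long, X. and Kimmel, M. (2025). An approximate maximum likelihood estimator for discretely observed linear birth-and-death processes. arXiv:2508.07527.
13. Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory* 53, 2317–2329.
14. Merkouris, T. (2007). Transform martingale estimating functions. *Ann. Statist.* 35, 1975–2000.
15. Oketch, G., Fewster, R. M. and Goodman, J. (2025). What is the price of approximation? The saddlepoint approximation to a likelihood function. arXiv:2504.07324.
16. Pessia, A. and Tang, J. (2019). Numerical evaluation of the transition probability of the simple birth-and-death process. arXiv:1909.10765.
17. Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2, 101–112.
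18. van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
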